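# The Stiff Gets There – A Short Convergence Proof for the Conjugate Direction Frank-Wolfe Method on Smooth Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Mitradjieva and Lindberg's global convergence theorem for the conjugate direction Frank-Wolfe method (CFW). As in their theorem, the objective is convex and twice continuously differentiable, the feasible set is compact and convex, and the line search is inexact, governed by a condition on the slope. The proof consists of one sign observation and one integration, and it invokes no general convergence theorem. Under the same assumptions it bounds the error and the gap at iteration $k$ by a constant over $k$. We further show that the bi-conjugate method converges, provided that its weights are nonnegative, the weight of the newest Frank-Wolfe point is bounded away from zero, and no step is taken along ascent directions.

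## Introduction

The Frank-Wolfe (FW) method (Frank & Wolfe, 1956) has long been used in traffic assignment, where its subproblems reduce to shortest path computations. To counter its zigzagging, Mitradjieva and Lindberg (2013) proposed to aim each step at a convex combination of the new FW point and the previous target, chosen to make consecutive directions conjugate. This is the CFW method. Their bi-conjugate method (BFW) uses two previous targets. (The "stiff" of our title is borrowed from theirs.)

Their main theorem, Theorem 2, states that CFW with inexact line search is globally convergent. They prove it with the convergence theorem of (Zangwill, 1969). This takes four lemmas, three of which establish closedness of point-to-set maps, together with further results of Zangwill on the FW map and on composite maps. We know of no other published proof. Ignashin and Yarmoshik (2024), who extend the method to more conjugate directions, refer to this one.

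The textbook theorems on line search methods do not apply as stated. Zoutendijk's theorem (Nocedal & Wright, 2006, Theorem 3.2) concerns unconstrained problems and assumes an Armijo inequality. The theorem on gradient related feasible directions (Bertsekas, 1999, Section 2.2) assumes Armijo steps or exact searches. The line search of CFW tests only the slope. One can adapt Zoutendijk's argument by bounding the step length from below and then deriving a sufficient decrease from that bound. The proof below reaches a bound of Zoutendijk's type directly, with a single integration in place of these two stages.

Our ingredients have precedents. The splitting of the slope in (4) is the one used in Lemma 2 of Mitradjieva and Lindberg. They retain only its sign, whereas we retain its size, as Gilbert and Nocedal (1992) do to obtain sufficient descent in conjugate gradient methods. A similar recursion, with an error term, appears in (Chen & Sun, 2022) for averaged FW points and predetermined steps. Inequality (5) is a one-dimensional relative of a standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5). Our contribution is the observation that these two elementary facts, both proved below, make up the whole proof.

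In the next section we fix the notation. Section 2 describes CFW, proves the theorem and derives the rate. Section 3 specializes the result to traffic assignment. BFW, with the safeguards named in the abstract, is treated in Appendix A, on which nothing else depends.

## 1 The Frank-Wolfe Method and Its Bounds

Throughout, $X\subset\mathbb R^n$ is nonempty, compact and convex, and $f$ is convex and twice continuously differentiable on $X$, with Hessian $H$. Mitradjieva and Lindberg also take $X$ to be polyhedral, which we do not need. The problem is

$$\text{(P)}\qquad f^*\triangleq\min_{x\in X}f(x).$$

At an iterate $x_k\in X$, the FW method forms the linearization

$$f_k(x)\triangleq f(x_k)+\nabla f(x_k)^T(x-x_k)$$

and finds a minimizer $y_k$ of $f_k$ over $X$, the *FW point*. By convexity $f_k\le f$ on $X$, so $f_k(y_k)\le f^*$. The *FW gap* therefore satisfies

$$G_k\triangleq\nabla f(x_k)^T(x_k-y_k)=f(x_k)-f_k(y_k)\ \ge\ f(x_k)-f^*\ \ge\ 0.\tag{1}$$

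We need one constant, which is finite by continuity and compactness:

$$C\triangleq\max_{x,u,v\in X}(u-v)^TH(x)(u-v).\tag{2}$$

## 2 The Conjugate Direction Frank-Wolfe Method

### 2.1 Outline of the Algorithm

Fix $\delta\in(0,1]$ and $\gamma\in[0,1)$. The method of Mitradjieva and Lindberg runs as follows.

`Step 0.` (Initialization) Take $x_0\in X$, a tolerance $\varepsilon\ge0$, and $k=0$.

`Step 1.` (FW point) Compute $y_k$.

`Step 2.` (Direction) Put $d_k=s_k-x_k$, where the *point of sight* $s_k$ is given by $s_0=y_0$ and

$$s_k=\alpha_ks_{k-1}+(1-\alpha_k)y_k,\qquad 0\le\alpha_k\le1-\delta\qquad(k\ge1).\tag{3}$$

`Step 3.` (Line search) Choose $\tau_k\in[0,1]$ by Condition 1 below, and put $x_{k+1}=x_k+\tau_kd_k$.

`Step 4.` (Convergence test) Form the *best lower bound* $BLB_k=\max_{j\le k}f_j(y_j)$ and the *gap* $g_k=f(x_{k+1})-BLB_k$. If $g_k\le\varepsilon|BLB_k|$, stop at $x_{k+1}$. Otherwise increase $k$ by one and return to Step 1.

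All $s_k$ and $x_k$ lie in $X$ by convexity. To obtain conjugacy, CFW takes $\alpha_k$ to be the point of $[0,1-\delta]$ nearest to

$$\frac{(s_{k-1}-x_k)^TH(x_k)(y_k-x_k)}{(s_{k-1}-x_k)^TH(x_k)(y_k-s_{k-1})},$$

with $\alpha_k=0$ if the denominator vanishes, as it does when $\tau_{k-1}=1$. Our results hold for every choice of $\alpha_k$ allowed by (3).

Write $\varphi_k(t)\triangleq f(x_k+td_k)$ for $t\in[0,1]$. By convexity and (2), $0\le\varphi_k''\le C$.

**Condition 1 (Inexact line search)** *The step $\tau_k\in[0,1]$ satisfies*

*(a) $\gamma\varphi_k'(0)\le\varphi_k'(\tau_k)\le0$, or*

*(b) $\tau_k=1$ and $\varphi_k'(1)\le0$.*

Alternative (a) is the condition of Mitradjieva and Lindberg. We also admit the full step (b), because (a) may have no solution, as for $f(x)=x$ on $[0,1]$ with $x_0=1$. Admitting more steps only strengthens the theorem.

### 2.2 Convergence of CFW

**Theorem 1 (Global convergence)** *Let $f$ be convex and twice continuously differentiable on the compact convex set $X$, and run CFW with Condition 1 and $\varepsilon=0$. If the algorithm stops, it does so at an optimal solution of (P). Otherwise $f(x_k)\to f^*$, and the limit of every convergent subsequence of $\{x_k\}$ is optimal.*

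**Proof:** If the algorithm stops, then $f(x_{k+1})\le BLB_k\le f^*$, so $x_{k+1}$ is optimal.

Now consider any iteration $k$. We have $\varphi_0'(0)=-G_0$. For $k\ge1$ we have $s_{k-1}-x_k=(1-\tau_{k-1})d_{k-1}$, and the previous search ended with $\varphi_{k-1}'(\tau_{k-1})\le0$. Hence by (3),

$$\varphi_k'(0)=\alpha_k(1-\tau_{k-1})\,\varphi_{k-1}'(\tau_{k-1})-(1-\alpha_k)G_k\ \le\ -\delta G_k.\tag{4}$$

By convexity, $\varphi_k'\le\varphi_k'(\tau_k)\le0$ on $[0,\tau_k]$. So the decrease $\Delta_k\triangleq f(x_k)-f(x_{k+1})$ equals $\int_0^{\tau_k}|\varphi_k'|\,dt$, and

$$\varphi_k'(0)^2-\varphi_k'(\tau_k)^2=\int_0^{\tau_k}2\,|\varphi_k'|\,\varphi_k''\,dt\ \le\ 2C\Delta_k.\tag{5}$$

The final slope $|\varphi_k'(\tau_k)|$ is at most $\gamma|\varphi_k'(0)|$ in case (a), and at most $\int_0^1|\varphi_k'|\,dt=\Delta_k$ in case (b). In both cases (4) and (5) give

$$(1-\gamma^2)\,\delta^2G_k^2\ \le\ (1-\gamma^2)\,\varphi_k'(0)^2\ \le\ 2C\Delta_k+\Delta_k^2.\tag{6}$$

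If the algorithm never stops, then $\Delta_k\to0$, since $f(x_k)$ is nonincreasing and bounded below. Thus $G_k\to0$ by (6), and $f(x_k)\to f^*$ by (1). As $X$ is closed and $f$ is continuous, every subsequential limit is optimal. $\diamond$

Note that Step 3 can always be carried out. Inequality (4) involves only the preceding search and gives $\varphi_k'(0)\le0$. A minimizer of $\varphi_k$ over $[0,1]$ therefore either has slope zero and satisfies (a), or equals $1$ and satisfies (b). In particular, the theorem covers exact line search.

### 2.3 Rate of Convergence and Termination

Corollary 1 of Mitradjieva and Lindberg states that CFW terminates when $\varepsilon>0$ and $f^*\ne0$. Inequality (6) gives this with an iteration count. The calculation is standard for FW methods; for the device of bounding the gap over the later iterations, see e.g. (Jaggi, 2013).

**Corollary 1** *Under the assumptions of Theorem 1, but with any $\varepsilon\ge0$, put*

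$$K\triangleq\frac{2C+f(x_0)-f^*}{(1-\gamma^2)\,\delta^2}.$$

*At every iteration $k\ge1$ that is performed,*

$$f(x_k)-f^*\le K/k\qquad\text{and}\qquad g_k\le2K/k.$$

*If $\varepsilon>0$ and $f^*\ne0$, the algorithm stops no later than at the first $k>2K(1+\varepsilon)/(\varepsilon|f^*|)$.*

**Proof:** Let $h_j=f(x_j)-f^*$. The derivation of (6) did not involve $\varepsilon$. Since $0\le\Delta_j\le h_0$, it gives $G_j^2\le K\Delta_j$.

For the first bound we may assume $h_k>0$. For $j<k$ we then have $0<h_{j+1}\le h_j\le G_j$, so

$$\frac1{h_{j+1}}-\frac1{h_j}=\frac{\Delta_j}{h_jh_{j+1}}\ge\frac{\Delta_j}{G_j^2}\ge\frac1K.$$

Summing over $j<k$ yields $h_k\le K/k$.

Next, $0\le g_k\le G_j$ for all $j\le k$. With $m=\lceil k/2\rceil$ we get

$$\frac k2\,g_k^2\le\sum_{j=m}^kG_j^2\le Kh_m\le\frac{2K^2}{k},$$

which is the second bound.

Finally, $0\le f^*-BLB_k\le g_k$ implies $|BLB_k|\ge|f^*|-g_k$. The test in Step 4 is thus passed once $(1+\varepsilon)g_k<\varepsilon|f^*|$, and this holds for the stated $k$. $\diamond$

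## 3 Application to Traffic Assignment

In the fixed demand traffic assignment problem (e.g. (Patriksson, 1994, Ch. 2)), $X$ is the set of link flows obtained by distributing given demands between distinct nodes over cycle-free routes. The objective is

$$f(x)=\sum_a\int_0^{x_a}t_a(w)\,dw,$$

where the travel time $t_a$ on link $a$ is positive, nondecreasing and continuously differentiable. If the total demand is $Q>0$, then $f^*>0$ and all link flows lie in $[0,Q]$, so that

$$C\le Q^2\sum_a\max_{0\le w\le Q}t_a'(w).$$

By Corollary 1, on a given instance CFW with Condition 1 reaches a relative gap $\varepsilon\in(0,1]$ within $O(1/\varepsilon)$ all-or-nothing assignments.

This upper bound has the same form as the relative error, proportional to $1/k$, that Mitradjieva and Lindberg observed numerically. Their experiments use a single unsafeguarded Newton step as the line search, however. Such a step need not satisfy Condition 1, so those runs are covered neither by their theorem nor by ours.

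## APPENDIX

## A Convergence of a Safeguarded BFW Method

In BFW, given $s_0,s_1\in X$, rule (3) is replaced for $k\ge2$ by

$$s_k=\beta_k^0y_k+\beta_k^1s_{k-1}+\beta_k^2s_{k-2},\qquad\beta_k^i\ge0,\quad\sum_{i=0}^2\beta_k^i=1.\tag{7}$$

Mitradjieva and Lindberg leave its convergence unproved, noting that it can be enforced by inserting pure FW steps periodically. We use two other safeguards, which are not part of their description:

- the weight $\beta_k^0$ is at least $\delta$, as in CFW;
- if $\varphi_k'(0)>0$, we take $\tau_k=0$ and retain $s_k$ for later use in (7). Otherwise $\tau_k$ obeys Condition 1.

**Theorem 2 (Global convergence of safeguarded BFW)** *Let $f$ and $X$ be as in Theorem 1, and let $\varepsilon=0$. With any weights satisfying (7) and with these two safeguards, the conclusions of Theorem 1 hold.*

**Proof:** Stopping is handled as before, so assume that the run is infinite. Then $f(x_k)$ decreases to some $\bar f\ge f^*$, and $BLB_k$ increases to some $B\le f^*$. It suffices to show that $\bar f\le B$.

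Put $\sigma_k=\max\{0,-\varphi_k'(0)\}$. The second inequality in (6) holds for every step obeying Condition 1, whatever the point of sight, and $\sigma_k=0$ at the other steps. Hence $\sigma_k\to0$. The bounded sequence $\ell_k\triangleq f_k(s_k)=f(x_k)+\varphi_k'(0)$ therefore satisfies

$$\ell\triangleq\limsup_{k\to\infty}\ell_k\ \ge\ \bar f\ \ge\ B.$$

We next show that consecutive linearizations become close. Fix $z\in X$ and let $x(t)=x_k+td_k$. The function $f(x(t))+\nabla f(x(t))^T(z-x(t))$ equals $f_k(z)$ at $t=0$ and $f_{k+1}(z)$ at $t=\tau_k$. Its derivative is $d_k^TH(x(t))(z-x(t))$. By convexity $H$ is positive semidefinite on the span of $X-X$, so the Cauchy-Schwarz inequality bounds this derivative in absolute value by $\sqrt{C\varphi_k''(t)}$. Integrating and using Cauchy-Schwarz again,

$$|f_{k+1}(z)-f_k(z)|^2\le\tau_kC\int_0^{\tau_k}\varphi_k''\,dt=\tau_kC\,\bigl(\varphi_k'(\tau_k)-\varphi_k'(0)\bigr)\le C\sigma_k.$$

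Thus $f_{k+1}-f_k\to0$ uniformly on $X$, and so $f_k(s_{k-i})-\ell_{k-i}\to0$ for $i=1,2$.

Let $\eta>0$. For large $k$, both $f_k(s_{k-1})$ and $f_k(s_{k-2})$ are at most $\ell+\eta$. Since $f_k$ is affine and $f_k(y_k)\le B\le\ell$, rule (7) gives

$$\ell_k\le\beta_k^0B+(1-\beta_k^0)(\ell+\eta)\le\delta B+(1-\delta)(\ell+\eta).$$

Taking the upper limit and letting $\eta\to0$, we get $\ell\le B$. Hence $\bar f\le B$. $\diamond$
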